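# Geometry-Dependent Pareto Selection: Entropic Task Weights Minimize Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic LMO-MGDA pairs a norm-constrained linear minimization oracle with exponentiated-gradient task weights, and is known to reach Pareto stationarity. We ask which trade-off it settles on if it is left running. The weights solve a problem that appears nowhere in the algorithm: they minimize the sharpness of the blended loss, measured in the norm of the oracle. With exact gradients, small steps and an arbitrarily slight randomization of the oracle, we prove a regret bound for sharpness. It holds in every norm and for arbitrary $C^2$ tasks, as long as the iterates stay in a compact set. For strictly convex quadratics, the method therefore forgets its initialization and approaches the flattest scalarization. On one instance, the Euclidean, spectral and sign geometries select three different tasks. Without any randomization, the spectral method on tall least-squares problems discards every task except the one with the smallest inputs, at an exact exponential rate. The analysis also gives a time-averaged edge-of-stability law in every norm, with no eigengap or manifold assumption.

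## 1 Introduction

A problem with losses $f_1,\dots,f_K:\mathbb R^d\to\mathbb R$ usually has a continuum of Pareto-stationary points, including the minimizer of each single task. A stationarity guarantee therefore says little about the trade-off that is obtained. Chayti, Mirrokni and Jaggi (2026) prove such guarantees, in every norm, for *entropic LMO-MGDA*. Starting from uniform weights $w_0$, the unregularized method iterates

$$
\begin{aligned}
G_t&=\textstyle\sum_i w_{t,i}\nabla f_i(x_t), & D_t&=\operatorname{lmo}(G_t), & x_{t+1}&=x_t+\gamma D_t,\\
g_{t,i}&=\langle\nabla f_i(x_t),D_t\rangle, & w_{t+1,i}&\propto w_{t,i}e^{\eta g_{t,i}},
\end{aligned}\tag{1}
$$

where $\operatorname{lmo}(G)$ minimizes $\langle G,\cdot\rangle$ over the unit ball $B$ of the norm.

Classical multiple-gradient descent (Désidéri, 2012) stops at a Pareto-stationary point. Iteration (1) does not, because its steps keep length $\gamma$ however small $G_t\ne0$ becomes. The parameters oscillate, and the weights integrate the oscillation. *Where do the weights go?*

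The score $\gamma g_{t,i}$ is the change in $f_i$ minus a second-order remainder. The changes telescope, while the remainders accumulate and become dominant after order $1/(\eta\gamma)$ steps. We show that they drive the weights toward the solution of

$$
\min_{w\in\Delta_K}\ \max_{D\in B}\ \Big\langle D,\sum_i w_i\nabla^2 f_i\,D\Big\rangle. \tag{2}
$$

The main difficulty is the inner maximum. It is nonconcave and can have suboptimal local maxima, and the weights can steer it toward points where its solution is degenerate.

- **Collapse with the exact oracle.** On least squares with a tall parameter matrix, the spectral method sends all weight to the task with the smallest input energy, whatever the labels (Theorem 4.4).
- **Sharpness regret in every norm.** With a slightly randomized oracle and $\eta\ll\gamma\ll1$, the average sharpness exceeds that of the best fixed weighting by $O(\log K/(\eta\gamma T))$ plus an arbitrarily small error. No convexity is required (Theorem 5.3).
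- **Edge of stability in every norm.** In the same regime, the average of $\|G_t\|_*$ is approximately $\gamma/2$ times the average sharpness (Corollary 5.4). To our knowledge this is new even for a single objective.
- **The selected Pareto point.** For quadratics, the long-run point is determined by (2), and we identify the flow that leads to it (Corollary 6.1 and Theorem 6.2).

## 2 Related work

**Dynamic task weighting.** The analyses of Chayti et al. (2026) and of the spectral method MOON (Zhou et al., 2026) do not identify which stationary point is selected. Chayti et al. also observe that their average-gap and inner-regret bounds are met by a converged fixed scalarization. A fixed scalarization generally violates our regret bound. For FAMO, Liu et al. (2023) relate scores to loss differences and compute rest points of a continuous-time limit. The effect studied here is absent from first-order limits of that kind. The potential in Lemma 4.1 is a smooth Tchebycheff scalarization (Lin et al., 2024) with a moving reference point.

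**Oscillating optimizers.** Central flows (Cohen et al., 2025) and Edge Flow (Marion, 2026) model the averaged effect of oscillations on a single loss. Gonon et al. (2026) exhibit two-cycles of Muon on simple quadratics.

**The closest results.** Arora et al. (2022) prove that Euclidean normalized gradient descent aligns with the top Hessian eigenvector and reduces sharpness along a manifold of minimizers. They assume a $C^4$ loss, a Hessian that is nondegenerate normal to the manifold, and a top eigengap. They also inject noise, though much less than we do. Islamov et al. (2026) define sharpness for a general norm and observe experimentally that it hovers near $2\|\nabla f\|_*/\gamma$ under normalized steepest descent. Zaika and Shumaylov (2026) show that exact unnormalized non-Euclidean descent can be attracted to directions of suboptimal curvature. We prove alignment with the *global* curvature maximum in every norm, for $C^2$ losses, without nondegeneracy assumptions.

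**Tools.** We average through occupation measures, as in Kurtz (1992). The reversibility behind Lemma 5.1 is analogous to that of parallel Glauber dynamics (Peretto, 1984) and locally balanced proposals (Zanella, 2020).

## 3 Setup

**Norms and sharpness.** Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. Let $K\ge2$, let $\Delta_K$ be the simplex, and put $F=(f_1,\dots,f_K)$. Throughout, $\gamma\le1$ and $\beta:=\eta/\gamma\le\bar\beta$, where $\bar\beta$ is an arbitrary fixed constant.

**Definition 3.1 (Sharpness).** For a symmetric matrix $A$, let $A[D]:=\langle D,AD\rangle$ and $S(A):=\max_{D\in B}A[D]$. Put
$$H(x,w):=\sum_iw_i\nabla^2f_i(x),\qquad S_t(u):=S(H(x_t,u)).$$

When positive, $S$ is the generalized sharpness of Islamov et al. (2026).

**Assumptions.** Each $f_i$ is $C^2$. Fix a compact set $X\ni x_0$ and let $T_X$ be the first time at which $x_t\notin X$. Choose $M,L,\Omega$ so that, for all $i$ and all $x,x'\in X+B$,
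$$\|\nabla f_i(x)\|_*\le M,\qquad \|\nabla^2f_i(x)v\|_*\le L\|v\|,\qquad |f_i(x)-f_i(x')|\le\Omega .$$
Put $\bar L:=L+\bar\beta M^2$. Let $\omega(\gamma)$ be the modulus of continuity of the Hessians on $X+B$ in the same operator norm, so $\omega(\gamma)\to0$ as $\gamma\to0$. Averages are stopped on leaving $X$:
$$\operatorname{avg}_T(Y_t):=\frac1T\,\mathbb E\sum_{t<T\wedge T_X}Y_t .$$

**Randomized oracles.** Fix $\theta\in(0,\frac14]$ and put $y_t:=G_t/\gamma$. The following oracles are exact when $\|G_t\|_*>1$. Otherwise they draw $D_t$ at $y=y_t$ as follows.

- **(G) Gibbs oracle, in any norm.** $D$ has density $\pi_y(D)=e^{-\langle y,D\rangle/\theta}/Z(y)$ on $B$.
- **(J) Jittered oracle, in the Euclidean norm.** $D=(\operatorname{lmo}(y)+\theta\xi)/(1+\theta)$, with $\xi$ uniform on $B$.

For both, $m(y):=-\mathbb E\langle y,D\rangle$ is continuous. The conditional mean $m_t$ of $-\langle y_t,D_t\rangle$ given the past satisfies (Appendix A)

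$$0\le m(y_t)\le m_t\le\|y_t\|_*\le(1+\theta)m_t+d\theta. \tag{3}$$

Thus the oracles become exact as $\theta\to0$, even for gradients of order $\gamma$. The gradients themselves are never perturbed.

## 4 Pathwise analysis

We begin with three lemmas, proved in Appendix B. The first two hold for arbitrary directions $D_t\in B$.

**Lemma 4.1 (Conservation law).** *Let $Q_{t,i}:=\sum_{s<t}\big(f_i(x_{s+1})-f_i(x_s)-\gamma g_{s,i}\big)$. Then*
$$w_t=\operatorname{softmax}\big(\beta(F(x_t)-F(x_0)-Q_t)\big),\qquad G_t=\nabla\Phi_t(x_t),$$
*where $\Phi_t(x):=\beta^{-1}\log\frac1K\sum_ie^{\beta(f_i(x)-f_i(x_0)-Q_{t,i})}$.*

Scoring by loss differences divided by $\gamma$ would make $Q_t=0$. The method would then descend on $\Phi_0$, which does not depend on the norm. All the drift described below comes from $Q_t$.

**Lemma 4.2 (Curvature balance).** *Write $h_t(u):=H(x_t,u)[D_t]$. For finite $t_0\le t_1\le T_X$ and every $u\in\Delta_K$,*
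$$\sum_{t_0\le t<t_1}\big(-2\langle y_t,D_t\rangle-h_t(u)\big)\le\frac{2\,\mathrm{KL}(u\|w_{t_0})}{\eta\gamma}+\frac{2\Omega}{\gamma^2}+(t_1-t_0)\big(\beta M^2+\omega(\gamma)\big). \tag{4}$$
*If $\beta\le1$, then with $C=2\Omega+M^2+L(\Omega+L)$,*
$$\frac1T\sum_{t<T\wedge T_X}\big(-2\langle y_t,D_t\rangle-h_t(w_t)\big)\le\frac{2\Omega}{\gamma^2T}+C\sqrt\beta+\omega(\gamma). \tag{5}$$

**Lemma 4.3 (Tracking the Pareto set).** *Suppose the tasks are strongly convex, and let $x(w):=\arg\min_x\sum_iw_if_i(x)$. There are a compact set $X$ and constants $c,C>0$, depending only on the tasks, the norm, $x_0$ and $\bar\beta$, such that the following holds for $\gamma\le c$. With the exact oracle, (G) or (J), we have $T_X=\infty$ and*
$$\mathbb E\|x_t-x(w_t)\|^2\le C(\gamma+e^{-c\gamma t}).$$
*With the exact oracle, also $\limsup_t\|x_t-x(w_t)\|\le C\gamma$.*

**Theorem 4.4 (Collapse of the exact spectral method).** *Let $f_i(W)=\frac12\|WZ_i-Y_i\|_F^2$ on $\mathbb R^{n_1\times n_2}$, with $n_1\ge n_2$ and $Z_iZ_i^\top\succ0$. Put $c_i:=\|Z_i\|_F^2$. Run (1) with $D_t=-UV^\top$, taken from a thin SVD of $G_t$ with $n_2$ columns. For all $\gamma,\eta,t$,*
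$$w_{t,i}\propto\exp\Big(\beta\big(f_i(W_t)-f_i(W_0)\big)-\tfrac12\eta\gamma t\,c_i\Big).$$
*Suppose $c_1<c_j$ for all $j\ne1$ and $\gamma$ is small enough. Then $w_{t,j}=\Theta(e^{-\eta\gamma t(c_j-c_1)/2})$ for $j\neq1$, and $W_t$ eventually stays within $O(\gamma)$ of the minimizer of $f_1$.*

With the deterministic step sizes of Chayti et al., both $\beta$ and $\eta\gamma T$ are independent of the horizon $T$. The drift is then of order one and does not disappear as $T\to\infty$. Running longer completes the collapse.

**Remark 4.5 (Why randomize).** The exact oracle does not always solve (2). Take $f_1=\frac12(x_1^2+x_1x_2+x_2^2)$, $f_2=\frac12|x|^2$ and initial point $(1,-1)$, with the Euclidean or sign oracle. For all but countably many $\gamma$, the iterates oscillate forever on the line spanned by $(1,-1)$. On that line $f_1$ has half the curvature of $f_2$, so Lemma 4.1 gives $w_{t,1}\to1$. Yet $S(\nabla^2f_1)=\frac32S(\nabla^2f_2)$.

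## 5 Sharpness regret

Over a bounded number of steps, $x_t$ and $w_t$ barely move. The rescaled gradient then follows $y\mapsto y+H_\beta D$, where
$$H_\beta(x,w):=H(x,w)+\beta\sum_iw_i(\nabla f_i-G)(\nabla f_i-G)^\top,\qquad G=\sum_iw_i\nabla f_i(x).$$
We first analyze this chain with a frozen matrix, which may be singular or indefinite. Proofs are in Appendix C.

**Lemma 5.1 (The frozen chain).** *There is a function $\delta(\theta)$, depending only on $d$ and $\bar L$ and tending to $0$ with $\theta$, with the following property. Let $A$ be symmetric with $\|Av\|_*\le\bar L\|v\|$. Let $y$ be an integrable random vector whose orthogonal projection $y^\circ$ onto $\ker A$ is constant. Draw $D$ at $y$ by (G) or (J), and suppose that $y+AD$ has the same law as $y$. Then*
$$\sigma:=2\,\mathbb E\,m(y)-\mathbb E\,A[D]\ge0,$$
*with equality if $A$ is invertible. If $\sigma=0$, then $\mathbb E\,A[D]\ge S(A)-\delta(\theta)$.*

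*For (G), one can take $\delta(\theta)=4\theta(\bar L+d\log\frac1\theta)$. In that case $\sigma=0$ also implies that $A\succeq0$ and that $D$ has the law*
$$\Gamma_A(dD)\propto e^{A[D]/(4\theta)}\,dD\quad\text{on }B .$$

So an oracle that samples near the minimum of a *linear* function ends up sampling near the global maximum of a *quadratic* one. For (J), we enlarge $\delta(\theta)$ if necessary to be at least its value for (G).

**Proposition 5.2 (Local equilibrium).** *Fix $\theta$ and one of the two oracles. Consider a sequence of runs with horizons $T_n$, steps $\gamma_n\to0$ and ratios $\beta_n\to\beta$. Assume either*

- *(A) $\beta=0$ and $\gamma_n^2T_n\to\infty$; or*
- *(B) every $\nabla^2f_i$ is positive definite on $X$, and $\inf_n\gamma_n^2T_n>0$.*

*Let $\zeta_t$ be any adapted process in a fixed compact subset of a Euclidean space, with increments tending uniformly to zero. Define measures $\Lambda_n$ by*
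$$\int\varphi\,d\Lambda_n=\operatorname{avg}_{T_n}\big(\varphi(x_t,w_t,\zeta_t,y_t,D_t)\big).$$
*These measures are tight. Under every weak limit, almost everywhere,*
$$\mathbb E[2m(y)\mid x,w,\zeta]=\mathbb E\big[H_\beta[D]\mid x,w,\zeta\big]\ge S(H_\beta)-\delta(\theta).$$
*For (G), the conditional law of $D$ given $(x,w,\zeta)$ is $\Gamma_{H_\beta(x,w)}$.*

**Theorem 5.3 (Sharpness regret).** *Fix $C^2$ tasks, a norm, $X$, $\theta$ and $\epsilon>0$, and use (G) or (J). There is $c>0$ such that, whenever $\gamma\le c$ and $\beta\le c$, for every $T\ge1$,*
$$\frac1T\,\mathbb E\max_{u\in\Delta_K}\sum_{t<T\wedge T_X}\big(S_t(w_t)-S_t(u)\big)\le\frac{2(\log K+\beta\Omega)}{\eta\gamma T}+\beta M^2+\delta(\theta)+\epsilon. \tag{6}$$
*If the Hessians are positive definite on $X$, the condition $\beta\le c$ can be replaced by $\beta\le\bar\beta$.*

The last three terms can be made arbitrarily small by choosing first $\theta$ and $\epsilon$, then the step sizes. The comparator is the best weighting in hindsight along the realized trajectory.

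**Corollary 5.4 (Edge of stability).** *In the same setting, there is $c>0$ such that, if $\gamma$, $\beta$ and $1/(\gamma^2T)$ are at most $c$, then*
$$\Big|\operatorname{avg}_T\Big(\frac{2\|G_t\|_*}{\gamma}-S_t(w_t)\Big)\Big|\le\delta(\theta)+\epsilon,\qquad \operatorname{avg}_T\big(S_t(w_t)-h_t(w_t)\big)\le\delta(\theta)+\epsilon .$$

Taking identical tasks gives the statement for normalized steepest descent on a single loss. This is a time-averaged, small-step form of the law observed by Islamov et al. (2026).

## 6 The flattest scalarization

Now let the tasks be quadratics with Hessians $A_i\succ0$ and arbitrary minimizers. Put $A_w:=\sum_iw_iA_i$ and $S_\star:=\min_wS(A_w)$, and take $X$ from Lemma 4.3. Proofs are in Appendix D.

**Corollary 6.1 (The selected point).** *Under the conditions of Theorem 5.3, $\frac1T\sum_{t<T}\mathbb E\,S(A_{w_t})-S_\star$ is at most the right-hand side of (6). If $S(A_w)$ has a unique minimizer $w^\flat$, then for every $x_0$,*
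$$\lim_{\theta\to0}\ \limsup_{\gamma,\beta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\big(\|w_t-w^\flat\|_1+\|x_t-x(w^\flat)\|\big)=0 .$$

The limiting weights depend only on the Hessians and the norm. For the Gibbs oracle we can also describe individual iterates. Define
$$S_\theta(A):=4\theta\log\Big(\frac1{\operatorname{vol}B}\int_Be^{A[D]/(4\theta)}\,dD\Big),\qquad b(w):=\nabla_wS_\theta(A_w).$$

**Theorem 6.2 (Limiting flow).** *Use (G), and fix $\theta$ and $s>0$. Let $p=\operatorname{softmax}(a)$, where $\dot a=-\frac12b(p)$ and $a(0)=0$. As $\gamma,\beta\to0$, with $T=\lfloor s/(\eta\gamma)\rfloor$,*
$$(w_T,x_T)\to\big(p(s),x(p(s))\big)\quad\text{in probability}.$$
*Moreover, $S(A_{p(s)})\le S_\star+2\log K/s+\delta(\theta)$.*

**Three norms, three tasks.** On $2\times2$ matrices, let $f_i(W)=\frac12\operatorname{tr}\big((W-W_i^\star)\Sigma_i(W-W_i^\star)^\top\big)$ with arbitrary $W_i^\star$ and
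$$\Sigma_1=\begin{pmatrix}3&0\\0&3\end{pmatrix},\qquad\Sigma_2=\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad\Sigma_3=\begin{pmatrix}4&0\\0&1\end{pmatrix}.$$

| Primal norm | $S(A_w)$ | Selected point |
|---|---|---|
| Frobenius | $\lambda_{\max}(\sum_iw_i\Sigma_i)$ | $W_1^\star$ |
| spectral | $6w_1+4w_2+5w_3$ | $W_2^\star$ |
| entrywise $\ell_\infty$ | $12w_1+12w_2+10w_3$ | $W_3^\star$ |

For the first row, the top eigenvalue is at least the length $\sqrt{(3+w_3)^2+w_2^2}$ of the first column. It therefore equals $3$ only when $w_1=1$.

**An interior limit.** In the Euclidean plane, $A_1=\operatorname{diag}(3,1)$ and $A_2=\operatorname{diag}(1,2)$ give $w^\flat=(\frac13,\frac23)$ and $A_{w^\flat}=\frac53I$. The weights close the eigengap, so an analysis that assumes a gap cannot cover this limit.

## 7 Conclusion

After reaching the Pareto set, entropic LMO-MGDA keeps moving toward a blend of least sharpness. Choosing the norm of the oracle therefore also chooses a trade-off between the tasks.

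The results have limitations. The threshold $c$ in Theorem 5.3 comes from compactness and is not explicit. Outside Euclidean geometry, the general theorem uses the Gibbs oracle, and we do not claim it for other perturbations. For nonconvex tasks, the statements stop when the iterates leave $X$. We do not treat momentum, minibatch noise or regularized weights, and we report no experiments.

## A Preliminaries for the proofs

We use three elementary facts.

**(F1)** *$\|\operatorname{softmax}(a)-\operatorname{softmax}(a')\|_1\le\|a-a'\|_\infty$.*

At weights $p$, the derivative in direction $v$ has $\ell_1$ norm $\sum_ip_i|v_i-\langle p,v\rangle|\le\sqrt{\operatorname{Var}_p(v)}\le\|v\|_\infty$.

**(F2)** *If real random variables $U,U'$ have the same law and $(U'-U)_+$ is integrable, then $U'-U$ is integrable with mean zero.*

Clamp both variables to $[-n,n]$. The clamped difference has mean zero, and its positive and negative parts increase to those of $U'-U$. Apply monotone convergence.

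**(F3)** *For $A\succeq0$,*
$$S(A)-4\theta\big(S(A)+d\log\tfrac1\theta\big)\le S_\theta(A)\le\mathbb E_{\Gamma_A}A[D]\le S(A).$$

Let $D^\star$ attain $S(A)$. Since $\sqrt{A[\cdot]}$ is a seminorm, $A[D]\ge(1-2\theta)^2S(A)$ on $(1-\theta)D^\star+\theta B\subseteq B$. This set has relative volume $\theta^d$, which gives the first inequality. The second follows from $\mathbb E_{\Gamma_A}A[D]-S_\theta(A)=4\theta\,\mathrm{KL}(\Gamma_A\|\mathrm{unif})$.

**Proof of (3).** Since $m_t$ is either $m(y_t)$ or $\|y_t\|_*$, it suffices to bound $m$. For (J), $m(y)=|y|/(1+\theta)$.

For (G), $m\le\|y\|_*$ is Hölder's inequality, and $m\ge0$ follows by pairing $D$ with $-D$. The remaining bound is due to Kalai and Vempala (2006), and we include the short argument. With $D^\star=\operatorname{lmo}(y)$, the quantity
$$\lambda^d\int_Be^{-\lambda\langle y,D-D^\star\rangle}dD=\int_{\lambda(B-D^\star)}e^{-\langle y,v\rangle}dv$$
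is nondecreasing in $\lambda$. Its logarithmic derivative at $\lambda=1/\theta$ is $d\theta-(\|y\|_*-m(y))$, which is therefore nonnegative. ∎

## B Proofs for the pathwise analysis

**Proof of Lemma 4.1.** The logits of $w_t$ are $\eta\sum_{s<t}g_s=\beta(F(x_t)-F(x_0)-Q_t)$. Differentiating $\Phi_t$ gives the second identity. ∎

For $t<T_X$, Taylor's formula gives
$$|Q_{t+1,i}-Q_{t,i}|\le\tfrac12L\gamma^2,\qquad\big|Q_{t+1,i}-Q_{t,i}-\tfrac12\gamma^2\nabla^2f_i(x_t)[D_t]\big|\le\tfrac12\gamma^2\omega(\gamma). \tag{7}$$

**Proof of Lemma 4.2.** Since $\|g_t\|_\infty\le M$, the standard exponentiated-gradient inequality (Chayti et al., 2026, Lemma 4.2) reads
$$\eta\langle g_t,u-w_t\rangle\le\mathrm{KL}(u\|w_t)-\mathrm{KL}(u\|w_{t+1})+\tfrac12\eta^2M^2 .$$
Here $\langle g_t,w_t\rangle=\gamma\langle y_t,D_t\rangle$, and (7) gives
$$\gamma\langle g_t,u\rangle\ge\langle F(x_{t+1})-F(x_t),u\rangle-\tfrac12\gamma^2\big(h_t(u)+\omega(\gamma)\big).$$
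Substitute, multiply by $2/(\eta\gamma)$ and sum to obtain (4).

For (5), divide $[0,T\wedge T_X)$ into at most $T/N+1$ windows of length at most $N=\lceil\beta^{-1/2}\gamma^{-2}\rceil$. In a window starting at $t_0$, Lemma 4.1, (7) and (F1) give
$$\|w_t-w_{t_0}\|_1\le\beta\big(\Omega+\tfrac12LN\gamma^2\big)\le(\Omega+L)\sqrt\beta .$$
Hence $|h_t(w_t)-h_t(w_{t_0})|\le L(\Omega+L)\sqrt\beta$. Apply (4) to each window with $u=w_{t_0}$, for which the KL term vanishes. Add the results and use $1/(N\gamma^2)\le\sqrt\beta$. ∎

**Proof of Lemma 4.3.** Let the tasks be $\mu$-strongly convex in $\|\cdot\|$. The set $P=\{x(w):w\in\Delta_K\}$ is compact. Put
$$\bar V:=1+\max\Big\{\frac1{2\mu},\ \max_i\big(f_i(x_0)-\min f_i\big)\Big\},\qquad X:=\operatorname{conv}P+\sqrt{2\bar V/\mu}\,B,$$
and take $\gamma\le\min\{\frac12,1/\bar L\}$.

The Hessian of $\Phi_t$ at $x$ is $H_\beta(x,p)$, where $p$ denotes the softmax weights at $x$. Thus $\Phi_t$ is $\mu$-strongly convex, is $\bar L$-smooth on $X+B$, and has its minimizer in $P$. Let $V_t:=\Phi_t(x_t)-\min\Phi_t$. Then $V_0\le\bar V$ and $\|G_t\|_*^2\ge2\mu V_t$.

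Suppose $V_t\le\bar V$, so that $x_t\in X$. Convexity and (7) give $\Phi_t-\frac12L\gamma^2\le\Phi_{t+1}\le\Phi_t$. Therefore
$$V_{t+1}\le V_t+\gamma\langle G_t,D_t\rangle+\bar L\gamma^2. \tag{8}$$
If $\|G_t\|_*>1$, the oracle is exact and $V_{t+1}\le V_t$. Otherwise $V_t\le1/(2\mu)$ and $V_{t+1}\le V_t+2\gamma\le\bar V$. By induction, $T_X=\infty$.

By (3), the conditional mean of $\langle G_t,D_t\rangle$ is at most $-\frac12\|G_t\|_*+d\gamma$. Also $\|G_t\|_*\ge\sqrt{2\mu/\bar V}\,V_t$. So (8) gives $\mathbb EV_{t+1}\le(1-c\gamma)\mathbb EV_t+C\gamma^2$, and hence $\mathbb EV_t=O(\gamma+e^{-c\gamma t})$.

With the exact oracle, (8) shows that $V_t$ never rises by more than $\bar L\gamma^2$. It falls by at least that amount whenever $V_t\ge2\bar L^2\gamma^2/\mu$. Thus $\limsup_t V_t=O(\gamma^2)$.

Both distance bounds now follow from
$$\|x_t-x(w_t)\|\le\|G_t\|_*/\mu\le(\bar L/\mu)\sqrt{2V_t/\mu}.\qquad∎$$

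**Proof of Theorem 4.4.** Since $D_t^\top D_t=I$, we have $Q_{t+1,i}-Q_{t,i}=\frac12\gamma^2\|D_tZ_i\|_F^2=\frac12\gamma^2c_i$. Lemma 4.1 gives the formula. By Lemma 4.3 the losses stay bounded, which gives the decay rate. The last claim follows from the same lemma and the continuity of $x(w)$. ∎

## C Proofs for sharpness regret

### C.1 The frozen chain

**Proof of Lemma 5.1.** Write $y'=y+AD$, and let $A^+$ be the pseudoinverse. We have
$$A^+[y']-A^+[y]=2\langle y-y^\circ,D\rangle+A[D]. \tag{9}$$
By (F2), this has mean zero. Hence
$$\sigma=-2\langle y^\circ,\mathbb ED\rangle, \tag{10}$$
which vanishes if $A$ is invertible.

If $A=0$, then $\sigma=2m(y^\circ)$, which is positive unless $y^\circ=0$, and all claims are immediate. Assume $A\ne0$. Since $D$ has a conditional density, $y'$ has a density $\rho$ on the affine space $\mathcal A=y^\circ+\operatorname{range}A$. The vector $y$ has the same density.

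*Gibbs oracle.* The pair $(y,D)$ has density $\varrho(y,D)=\rho(y)\pi_y(D)$ on $\mathcal A\times B$. The time reversal $\iota(y,D)=(y+AD,-D)$ is an involution of this set and preserves Lebesgue measure. Thus $R:=(\varrho\circ\iota)/\varrho$ satisfies $\mathbb ER\le1$.

Put $\psi=\log(\rho/Z)$, which is almost surely finite at both $y$ and $y'$. Then
$$\log R=\psi(y')-\psi(y)+\big(2\langle y,D\rangle+A[D]\big)/\theta .$$
The last term and $(\log R)_+$ are integrable, so (F2) applies to $\psi(y')-\psi(y)$. It gives
$$-\sigma/\theta=\mathbb E\log R\le\mathbb ER-1\le0 .$$

Suppose $\sigma=0$. Then $R=1$ almost surely. Since $\varrho$ and $\varrho\circ\iota$ both integrate to one, they agree Lebesgue-almost everywhere. Put $k(y)=\rho(y)e^{A^+[y]/\theta}/Z(y)$. By (9), this agreement reads
$$k(y+AD)=k(y)\,e^{-2\langle y^\circ,D\rangle/\theta}\qquad\text{for a.e. }(y,D)\in\mathcal A\times B .$$

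The left side does not change when $D$ moves along $y^\circ\in\ker A$. Since $k>0$ on a set of positive measure, Fubini's theorem forces $y^\circ=0$. It follows that $k$ is invariant, almost everywhere, under almost every translation in $AB$, a neighborhood of $0$ in $\operatorname{range}A$. Every mollification of $\arctan k$ is therefore constant, so $k$ is constant almost everywhere. Completing the square gives
$$\varrho(y,D)\propto\exp\Big(-\frac1\theta A^+\big[y+\tfrac12AD\big]+\frac1{4\theta}A[D]\Big).$$
Integrability forces $A\succeq0$. Integrating out $y$ shows that $D\sim\Gamma_A$, and (F3) completes this case.

*Jittered oracle.* Here $y\ne0$ almost surely and $\mathbb E[D\mid y]=-y/((1+\theta)|y|)$. Since $\langle y^\circ,y\rangle=|y^\circ|^2$, equation (10) gives $\sigma\ge0$.

Suppose $\sigma=0$. Let $\tilde A=A/(1+\theta)$ have largest eigenvalue $\lambda$, with unit eigenvector $v$. Extend $y$ to the stationary chain
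$$y_{t+1}=y_t-\tilde An_t+\theta\tilde A\xi_t,\qquad r_t=|y_t|,\quad n_t=y_t/r_t .$$
The condition $\sigma=0$ becomes
$$(1+\theta)\,\mathbb EA[D]=2\,\mathbb Er_0=\mathbb E\tilde A[n_0]+\theta^2\,\mathbb E\tilde A[\xi_0]. \tag{11}$$

Since $S(A)=(1+\theta)\max\{\lambda,0\}$, it suffices to prove that $2\mathbb Er_0\ge\lambda-3\epsilon$ for each $\epsilon>0$ and all $\theta\le\theta_0(\epsilon,d,\bar L)$. We may assume $\lambda>\epsilon$. The asymptotic notation below refers to $\theta\to0$, with constants depending only on $\epsilon,d,\bar L$.

*Step 1: directions nearly alternate.* We have
$$\tfrac12r_{t+1}|n_t+n_{t+1}|^2=r_{t+1}+\langle y_{t+1},n_t\rangle=r_t+r_{t+1}-\tilde A[n_t]+\theta\langle\tilde A\xi_t,n_t\rangle. \tag{12}$$
By (11), this nonnegative quantity has mean $O(\theta^2)$. Also,
$$\langle y_{t+1},v\rangle=(r_t-\lambda)\langle n_t,v\rangle+\theta\lambda\langle\xi_t,v\rangle. \tag{13}$$
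Since $\langle\xi_t,v\rangle$ has a bounded density, $\Pr(r_{t+1}\le\theta^{3/2})=O(\sqrt\theta)$. Splitting on this event gives $\mathbb E|n_t+n_{t+1}|^2=O(\sqrt\theta)$.

Put $N=\lceil\log^2(1/\theta)\rceil$. From (12) and $|\tilde A[n_{t+1}]-\tilde A[n_t]|\le2\bar L|n_t+n_{t+1}|$, we obtain
$$\mathbb E\max_{t<2N}\big|r_t+r_{t+1}-\tilde A[n_0]\big|=O(N\theta^{1/4})=o(1). \tag{14}$$

*Step 2: small oscillations are unstable.* Let $\mathcal E$ be the event that $r_t+r_{t+1}\le\lambda-\epsilon$ for all $t<2N$. Put
$$\kappa=\epsilon/\bar L<1,\qquad u_t=|\langle n_t,v\rangle|,\qquad\chi_t=-\operatorname{sign}(\langle n_t,v\rangle)\,\langle\xi_t,v\rangle,$$
with $\operatorname{sign}(0)=1$. By symmetry of $\xi_t$, the $\chi_t$ are i.i.d. in $[-1,1]$, and $\Pr(\chi_t\ge\frac12)>0$. On $\mathcal E$, equation (13) gives
$$u_{t+1}=\frac{\lambda-r_t}{r_{t+1}}\,|u_t+\theta_t\chi_t|\ge(1+\kappa)|u_t+\theta_t\chi_t|,\qquad\theta_t:=\frac{\theta\lambda}{\lambda-r_t}\in[\theta,\theta/\kappa].$$

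With probability $1-o(1)$, the first $N$ steps contain $\lceil8/\kappa^2\rceil$ consecutive values $\chi_t\ge\frac12$. On $\mathcal E$, such a run leaves $u_t\ge4\theta/\kappa^2$. Every later step multiplies $u_t$ by at least $(1+\kappa)(1-\kappa/4)\ge1+\kappa/2$. This gives $u_{2N}\ge\theta(1+\kappa/2)^N>1$ for small $\theta$, which is impossible. Hence $\Pr(\mathcal E)=o(1)$.

Together with (14), this yields $\Pr(\tilde A[n_0]\le\lambda-2\epsilon)=o(1)$. Equation (11) now gives $2\mathbb Er_0\ge\lambda-2\epsilon-o(1)$. ∎

### C.2 Averaging

**Proof of Proposition 5.2.** Write $z=(x,w,\zeta)$.

*Step 1: tightness.* Apply (4) on $[0,T_n\wedge T_X)$ with $u=w_0$, and take expectations. Since $\gamma_n^2T_n$ is bounded below, $\operatorname{avg}_{T_n}(m_t)$ is bounded. By (3), so is $\int\|y\|_*\,d\Lambda_n$. The other coordinates lie in compact sets, so the measures are tight. Let $\Lambda$ be a weak limit. It has a finite first moment in $y$. If $\Lambda=0$, there is nothing to prove.

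*Step 2: invariance.* For $t<T_X$, write
$$G_{t+1}-G_t=\sum_iw_{t+1,i}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big)+\sum_i(w_{t+1,i}-w_{t,i})\nabla f_i(x_t).$$
The weight increments satisfy $w_{t+1,i}-w_{t,i}=\eta w_{t,i}(g_{t,i}-\langle w_t,g_t\rangle)+O(\eta^2)$. Dividing by $\gamma$ gives, uniformly,
$$y_{t+1}=y_t+H_\beta(x_t,w_t)D_t+o(1),\qquad z_{t+1}=z_t+o(1).$$

For a continuous, compactly supported function $\varphi(z,y)$, the increments $\varphi(z_{t+1},y_{t+1})-\varphi(z_t,y_t)$ telescope. Since $T_n\to\infty$, uniform continuity gives
$$\int\big(\varphi(z,y+H_\beta D)-\varphi(z,y)\big)\,d\Lambda=0 .$$
Thus $(z,y+H_\beta D)$ and $(z,y)$ have the same law under $\Lambda$.

*Step 3: the oracle in the limit.* On a bounded set of $y$, the cutoff $\|G_t\|_*>1$ is inactive for large $n$. The kernel (G) is weakly continuous in $y$. Testing against continuous, compactly supported functions therefore shows that it is the conditional law of $D$ given $(z,y)$ under $\Lambda$.

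The same argument applies to (J) on $\{y\ne0\}$. The conditional density of $D$ under (J) is uniformly bounded, and this bound also passes to $\Lambda$. Hence $y+H_\beta D\ne0$ almost everywhere on $\{H_\beta\ne0\}$. By Step 2, $y\ne0$ there too. On the remaining set $\{H_\beta=0,\ y=0\}$, the quantities $m(y)$, $H_\beta[D]$ and $S(H_\beta)$ all vanish, so this set can be ignored.

*Step 4: $\sigma$ vanishes.* Condition on $z$ and on the projection $y^\circ$ of $y$ onto $\ker H_\beta$. The map $y\mapsto y+H_\beta D$ preserves $y^\circ$. Almost every conditional law therefore satisfies the hypotheses of Lemma 5.1 with $A=H_\beta(x,w)$. In particular, $\sigma\ge0$ almost everywhere.

In case (B), $H_\beta$ is invertible, so $\sigma=0$. In case (A), $H_\beta=H$. The function $2m(y)-H[D]$ is continuous and bounded below, so (3) and (5) give
$$\int\sigma\,d\Lambda=\int\big(2m(y)-H[D]\big)\,d\Lambda\le\liminf_n\operatorname{avg}_{T_n}\big(2m_t-h_t(w_t)\big)\le0 .$$
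Again $\sigma=0$ almost everywhere. Apply Lemma 5.1 and integrate out $y^\circ$. ∎

### C.3 The regret bound

**Proof of Theorem 5.3.** Use (4) with $t_0=0$, together with $h_t(u)\le S_t(u)$ and $\mathrm{KL}(u\|w_0)\le\log K$. These bounds hold pathwise for all $u$. The left side of (6) is therefore at most
$$\frac{2(\log K+\beta\Omega)}{\eta\gamma T}+\beta M^2+\omega(\gamma)+\operatorname{avg}_T\big(S_t(w_t)-2m(y_t)\big). \tag{15}$$

Suppose the theorem fails. Then there is a sequence of runs violating (6) with $\gamma_n\to0$. In the general case we can take $\beta_n\to0$. In the positive definite case we pass to a subsequence along which $\beta_n$ converges.

The left side of (6) is at most $L$, so a violation forces $L\beta_n\gamma_n^2T_n\ge2\log K$. Hence (A) or (B) holds, respectively. Pass to a weak limit $\Lambda$ in Proposition 5.2. The function $S(H)-2m(y)$ is continuous and bounded above, $H\preceq H_\beta$, and $\Lambda$ has mass at most one. Therefore
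$$\limsup_n\operatorname{avg}_{T_n}\big(S_t(w_t)-2m(y_t)\big)\le\int\big(S(H_\beta)-2m(y)\big)\,d\Lambda\le\delta(\theta). \tag{16}$$
Since $\omega(\gamma_n)\to0$, (15) implies (6) for large $n$, a contradiction. ∎

**Proof of Corollary 5.4.** It suffices to bound the limit superior along an arbitrary sequence satisfying (A), and we may pass to a weakly convergent subsequence. The second inequality follows directly from Proposition 5.2.

For the first, (16) and $m(y_t)\le\|y_t\|_*$ give one direction. For the other, (5) gives $\operatorname{avg}_T(2m_t)\le\operatorname{avg}_T(S_t(w_t))+o(1)$. By (3),
$$\operatorname{avg}_T\big(2\|y_t\|_*-S_t(w_t)\big)\le\theta L+2d\theta+o(1)\le\delta(\theta)+o(1).\qquad∎$$

## D Proofs for the flattest scalarization

**Proof of Corollary 6.1.** By Lemma 4.3, $T_X=\infty$ for small $\gamma$. Since $S_t(u)=S(A_u)$, the first claim is (6). If $w^\flat$ is unique, compactness gives, for each $r>0$, a constant $C_r$ such that
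$$\|w-w^\flat\|_1+\|x(w)-x(w^\flat)\|\le r+C_r\big(S(A_w)-S_\star\big)\qquad(w\in\Delta_K).$$
Average this inequality along the run, and bound $\mathbb E\|x_t-x(w_t)\|$ by Lemma 4.3. Take the stated limits, and then let $r\to0$. ∎

**Proof of Theorem 6.2.** The function $w\mapsto S_\theta(A_w)$ is smooth and convex, with $b_i(w)=\mathbb E_{\Gamma_{A_w}}A_i[D]$. The flow is therefore well defined for all times.

Put $q(D)=(A_i[D])_i$ and $a_t=-\beta Q_t$. Then $a_{t+1}=a_t-\frac12\eta\gamma\,q(D_t)$. For $t\le T$, the error $\zeta_t:=a_t-a(\eta\gamma t)$ is uniformly bounded and satisfies
$$\zeta_{t+1}-\zeta_t=-\tfrac12\eta\gamma\big(q(D_t)-b(p(\eta\gamma t))\big)+O(\eta^2\gamma^2).$$
Lemma 4.1 and (F1) give $|b(w_t)-b(p(\eta\gamma t))|\le C(|\zeta_t|+\beta)$. Expanding $|\zeta_{t+1}|^2$ and summing, we obtain for $n\le T$
$$\mathbb E|\zeta_n|^2\le|R_n|+C\eta\gamma\sum_{t<n}\mathbb E|\zeta_t|^2+O(\beta+\eta\gamma),\qquad R_n:=\eta\gamma\sum_{t<n}\mathbb E\big\langle\zeta_t,q(D_t)-b(w_t)\big\rangle .$$

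We claim that $\max_{n\le T}|R_n|\to0$. Otherwise there are runs and indices $n\le T$ along which $|R_n|$ is bounded away from zero. The summands are bounded, so $\eta\gamma n$ is also bounded away from zero. Hence $\gamma^2n=\eta\gamma n/\beta\to\infty$, and case (A) of Proposition 5.2 applies with horizons $n$. Under every limit, $q(D)$ has conditional mean $b(w)$ given $(x,w,\zeta)$. Since $\eta\gamma n\le s$, this gives $R_n\to0$, a contradiction.

Gronwall's inequality now yields $\mathbb E|\zeta_T|^2\to0$, so $w_T\to p(s)$ in probability. Since $\gamma T\to\infty$, Lemma 4.3 gives $x_T\to x(p(s))$ in probability.

Finally, for every $u\in\Delta_K$, convexity gives
$$\frac d{ds}\mathrm{KL}(u\|p)=\tfrac12\langle u-p,b(p)\rangle\le\tfrac12\big(S_\theta(A_u)-S_\theta(A_p)\big).$$
Also $\frac d{ds}S_\theta(A_p)=-\frac12\operatorname{Var}_p(b(p))\le0$. Integrating the first inequality and using this monotonicity gives $S_\theta(A_{p(s)})\le S_\theta(A_u)+2\log K/s$. Choose $u$ with $S(A_u)=S_\star$ and apply (F3). ∎
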